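# A threshold at order one half in the evaluation complexity of the lower order exact penalty function

Claude

*Autonomous unpublished manuscript*

**Abstract**

We bound the number of evaluations needed to find an approximate stationary point of the exact penalty function of order $k\in(0,1)$. The objective and constraints have Lipschitz gradients, the objective is bounded below, and the dimension is unrestricted. Let the gradient tolerance $\eta$ and the smoothing width $\epsilon$ be small, with the other parameters fixed. For $k>\frac12$ the optimal number has order $\min\{\epsilon^{k-1}\eta^{-2},\eta^{-2k/(2k-1)}\}$, up to an additive term $O(\log(1/\epsilon))$. For $k<\frac12$ it has order $\epsilon^{k-1}\eta^{-2}$, however small $\epsilon$ is. For $k=\frac12$ the order $\epsilon^{-1/2}\eta^{-2}$ is optimal while $\eta^2\log(1/\epsilon)$ is below a constant, and can be beaten when this product tends to infinity. The lower bounds hold for randomized algorithms, with a strongly convex quadratic objective and a single smooth constraint.

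**MSC:** 90C30; 90C60

**Keywords:** Lower order penalty function; Smoothing method; Evaluation complexity; Lower bound

## 1 Introduction

We study the nonlinear program

$$\min f_0(x)\quad\text{s.t. } f_i(x)\le 0,\quad i=1,\dots,m, \tag{P}$$

whose functions $f_i:R^n\to R$ have Lipschitz gradients, through the penalty function

$$\varphi_{q,k}(x)=f_0(x)+q\sum_{i=1}^m p_k(f_i(x)),\qquad p_k(t)=\max\{t,0\}^k. \tag{1.1}$$

The case $k=1$ is due to Zangwill [1]. Wu *et al.* [2] gave conditions for exactness when $k<1$, and smoothings of $p_k$ were constructed in [2–4]. For $k\in[\frac12,1)$, Lian and Niu [5] replace $p_k$ by

$$p_{k,\epsilon}(t)=\begin{cases}0,& t\le-\epsilon^k,\\ \frac k2\epsilon^{-1}(t+\epsilon^k)^2,&-\epsilon^k<t<0,\\ (t+\epsilon)^k+\frac k2\epsilon^{2k-1}-\epsilon^k,& t\ge0.\end{cases}\tag{1.2}$$

Their convergence theorem assumes that each smoothed problem is solved globally. In practice they propose a quasi-Newton method, which looks for a point with gradient norm at most some $\eta$. We ask how many evaluations such a point costs, and how much could be saved by a better smoothing or a better solver.

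For convex Lipschitz penalties, $O(\eta^{-2})$ evaluations suffice [6]. See [7] for nonconvex Lipschitz outer functions and [8] for a recent smoothed exact penalty method. The closest work for $k<1$ applies the power to affine functions. In that setting, Liu *et al.* [9] obtain $O(\eta^{k-4})$ iterations with $\epsilon=\eta$, and Chen *et al.* [10] obtain $O(\eta^{-2})$ evaluations with first order models for partially separable problems. For nonlinear constraints we know of no published matching bounds, and of no upper bound that is logarithmic in $1/\epsilon$.

We treat $\eta$ and $\epsilon$ as independent small parameters and use the notion of stationarity in Definition 1 below. With the other parameters fixed, the optimal dimension-free number of evaluations is as follows.

- For $k>\frac12$ it has order $\min\{\epsilon^{k-1}\eta^{-2},\eta^{-2k/(2k-1)}\}$, up to an additive $O(\log(1/\epsilon))$. Thus reducing $\epsilon$ below $\eta^{2/(2k-1)}$ is almost free.
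- For $k<\frac12$ it has order $\epsilon^{k-1}\eta^{-2}$.
- For $k=\frac12$ it has order $\epsilon^{-1/2}\eta^{-2}$ if $\eta^2\log(1/\epsilon)$ is below a constant, and it is $o(\epsilon^{-1/2}\eta^{-2})$ if $\eta^2\log(1/\epsilon)\to\infty$.

In particular, a bound polynomial in $1/\eta$ and $\log(1/\epsilon)$ exists if and only if $k>\frac12$. The same value of $k$ is visible in the error term $\epsilon^{2k-1}$ of (1.2), but there it comes from the particular formula. The threshold found here belongs to the penalty function itself.

The lower bound uses the method of randomly rotated chains [11, 12], in which each evaluation reveals one new coordinate. The difficulty specific to (1.1) is that a concave penalty makes large violations cheap, so an algorithm may leave the feasible region and search where the penalty is flat. We prevent this by letting the links of the chain grow with a clock variable and by tying them together with an order constraint.

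Section 2 constructs the hard problem and proves the lower bound. Section 3 gives the algorithms and upper bounds. Section 4 applies the results to (1.2) and other smoothings, and Sect. 5 lists what remains open.

## 2 A hard penalty problem

Fix $k\in(0,1)$. The letters $c,C$ denote positive constants that depend only on $k$ and may change from line to line. We write $X\asymp Y$ if $cY\le X\le CY$. Norms are Euclidean, and the starting point is $x^0=0$.

**Assumption 2.1**

(1) $\nabla f_0$ is $L_0$-Lipschitz, and $\nabla f_1,\dots,\nabla f_m$ are $L$-Lipschitz.

(2) $\varphi_{q,k}(x^0)-\inf f_0\le\Delta$.

**Definition 1** A point $x$ is *$(\eta,\epsilon)$-stationary* if there is $\lambda\in R^m_+$ such that

$$\Big\|\nabla f_0(x)+\sum_i\lambda_i\nabla f_i(x)\Big\|\le\eta,$$

$\lambda_i=0$ whenever $f_i(x)\le-\epsilon$, and

$$\tfrac12qkf_i(x)^{k-1}\le\lambda_i\le2qkf_i(x)^{k-1}\quad\text{whenever } f_i(x)\ge\epsilon. \tag{2.1}$$

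It is *weakly $(\eta,\epsilon)$-stationary* if some $\lambda\in R^m_+$ satisfies the norm bound and the left inequality in (2.1).

This is a variant of the approximate KKT condition in [9]. The weak form includes points of small gradient for the smoothings considered in Sect. 4.

An *evaluation* returns the values and gradients of all $f_i$ at one point, and the output point counts as an evaluation. Let $\mathcal N$ be the least number of evaluations with which some randomized algorithm finds an $(\eta,\epsilon)$-stationary point with probability at least $\frac12$, on every problem of any dimension satisfying Assumption 2.1. Put $Q=mq$ and

$$T_0=\frac{\Delta L_0}{\eta^2},\qquad T_\epsilon=\frac{\Delta QL\epsilon^{k-1}}{\eta^2},\qquad B=\frac{QL^k\Delta^{2k-1}}{\eta^{2k}},$$

$$T_*=\begin{cases}B^{1/(2k-1)},&k>\frac12,\\ \exp(c_*B^2),&k=\frac12,\\ \infty,&k<\frac12,\end{cases}$$

where $c_*$ is a small constant. We assume throughout that the tolerances are small in the sense that

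$$T_0\ge C_0,\qquad B\ge C_0,\qquad Q\epsilon^k\le\Delta/2, \tag{2.2}$$

where $C_0$ is a large constant. Since $T_\epsilon=B^{1/k}(\Delta/(Q\epsilon^k))^{1/k-1}$, this gives

$$T_\epsilon\ge C_0,\qquad 2T_\epsilon\le\frac{L\Delta^2}{\epsilon\eta^2}\le T_\epsilon^{1/(1-k)}. \tag{2.3}$$

We first define the sizes of the links. Let $T$ be a sufficiently large multiple of 8, and set

$$p=\frac1k-1,\qquad\beta=\Big(\sum_{j=1}^Tj^{p-2}\Big)^{-1}.$$

Then $\beta\le1$. The terms with $j\ge T/2$ show that $\beta T^{p-1}\le C$. Define

$$\gamma(s)=e^{-|s|}+\beta\cdot\begin{cases}e^{s-1},&s\le1,\\ s^{p-1},&1\le s\le T,\\ T^{p-1}e^{T-s},&s\ge T,\end{cases}\qquad b(s)=\frac1T+\int_{-\infty}^s\gamma,\qquad a=\sqrt b.$$

For a clock variable $z\in R$, write $b_j=b(z-j)$ and $a_j=a(z-j)$. Primes denote derivatives in $z$. Note that $b_1\ge b_2\ge\dots\ge1/T$.

**Lemma 2.1** *The following estimates hold.*

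(1) *$\gamma(s)\asymp\gamma(s')$ if $|s-s'|\le1$. Moreover, $\gamma\le C$ and $b\le CT$.*

(2) *$b(s)\le1/T+Ce^s$ for $s\le1$, and $b(s)\ge1$ for $s\ge0$. For $1\le s\le T$, we have $b(s)\asymp\int_0^s\gamma\asymp1+\beta s^p$.*

(3) *$\sum_{j=1}^T(a_j'^2+a_j|a_j''|)\le C$, where $a_j''$ is one-sided at break points.*

*Proof* The function $\gamma$ is continuous and piecewise smooth, with $|\gamma'|\le C\gamma$. This gives the first assertion, and also $\gamma\le Cb$. The rest of (1) and (2) follows by integration and from $\beta T^{p-1}\le C$.

Since $a'^2=\gamma^2/(4b)$ and $aa''=\gamma'/2-a'^2$, for (3) it suffices to sum $\gamma^2/b+|\gamma'|$. This function is at most $Ce^s$ for $s<1$, at most $C(e^{-s}+\beta s^{p-2})$ for $1<s<T$, and at most $Ce^{T-s}$ for $s>T$. By the choice of $\beta$, its sum over points with unit spacing is bounded. □

Put $\tau=1/(128\sqrt T)$ and

$$H_t=\{(z,w)\in R\times R^T:\ |w_j|<\tau\text{ for all } j>t\}.$$

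**Lemma 2.2** *There are a constant $R\ge1$ and a $C^\infty$ function $\psi$ on $R\times R^T$ such that $g(z,w)=\frac12\|w\|^2+\psi(z,w)$ has the following properties.*

(1) *$|\psi|\le CT^2$, $\|\nabla\psi\|\le CT$, $\|\nabla^2\psi\|\le C$, $g(0)\le C$, and $g(0,Te_T)\le-T^2$.*

(2) *For $0\le t\le T/8$, the restriction of $\psi$ to $H_t$ does not depend on $w_{t+2},\dots,w_T$.*

(3) *On $H_{T/8}$, with $D=\|\nabla_wg\|$,*

$$D^2\le Cg,\qquad\text{and } g\ge cT\text{ if } z\ge T/4; \tag{2.4}$$

$$-CD\le\partial_zg\le C(D+D^2),\qquad\text{and }\partial_zg\le CD\text{ if } z\le0; \tag{2.5}$$

$$\|\nabla g\|\ge c\min\{\sqrt g,\ 1+\beta^kg^{1-k}\}\qquad\text{if } z\le T\text{ and } g\ge R. \tag{2.6}$$

*Proof* Choose a smooth $\chi$ with $\chi(y)=y$ for $|y|\le2$, $0\le\chi'\le1$, and $\chi'(y)=0$ for $|y|\ge3$. Let

$$K=\{v\in R^T:1\ge v_1\ge\dots\ge v_T\ge0\},$$

with the conventions $v_0=1$ and $v_{T+1}=0$. Put

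$$y_j=w_j/a_j,\qquad W_j=\tfrac12(1-v_j)+v_j(1-v_{j-1})\in[0,1],$$

and define

$$\Psi(z,w,v)=\sum_{j=1}^Tb_j\Big(\tfrac12v_j^2-\chi(y_j)v_j+\tfrac18W_j\Big),\qquad\psi(z,w)=\min_{v\in K}\Psi(z,w,v).$$

We analyze this function and modify it slightly in Step 5. Let $H_t'$ be defined like $H_t$, with $2\tau$ in place of $\tau$.

*Step 1: smoothness.* The function $(a,w)\mapsto a^2\chi(w/a)$ has first derivatives $O(a)$ and second derivatives $O(1)$. Differentiate $\Psi$ twice along a segment in $R^{T+1}\times K$ with direction $(\dot x,\dot v)$, where $\dot x=(\dot z,\dot w)$. Along the segment $\Psi$ is $C^1$ and piecewise $C^2$. Put $V^2=\sum b_j\dot v_j^2$. By Lemma 2.1(3) and $b_j\le b_{j-1}$:

- The terms without $\dot v$ have absolute value at most $C\sum[(a_j'^2+a_j|a_j''|)\dot z^2+\dot w_j^2]\le C\|\dot x\|^2$.
- The mixed terms have absolute value at most $C\sum a_j(|\dot v_j|+|\dot v_{j-1}|)(|a_j'\dot z|+|\dot w_j|)\le CV\|\dot x\|$.
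- The remaining terms equal $\sum b_j(\dot v_j^2-\frac14\dot v_j\dot v_{j-1})\ge\frac34V^2$.

Thus, with $x=(z,w)$, the function $\Psi+C\|x\|^2$ is jointly convex, while $\Psi-C\|x\|^2$ is concave in $x$. After minimization over $v$, the function $\psi+C\|x\|^2$ is convex and $\psi-C\|x\|^2$ is concave. As in [13], it follows that $\psi$ has a $C$-Lipschitz gradient. Moreover, $\nabla\psi=\nabla_x\Psi$ at the minimizer, which we denote by $v$ from now on.

Put $\delta_j=y_j-\chi'(y_j)v_j$. Then

$$\partial_{w_j}g=a_j\delta_j,\qquad g=\sum b_j(\omega_j+\tfrac18W_j),\qquad\partial_zg=\sum b_j'(\tfrac12\xi_j+\tfrac18W_j),$$

where

$$\omega_j=\tfrac12y_j^2-\chi(y_j)v_j+\tfrac12v_j^2\ge0,\qquad\xi_j=v_j^2-\big(2\chi(y_j)-y_j\chi'(y_j)\big)v_j.$$

Hence $g\ge0$. Lemma 2.1 gives $|\psi|\le CT^2$, $\|\nabla\psi\|\le CT$, and $g(0)\le\Psi(0,0,0)\le C$.

We claim that

$$\omega_j\le C\delta_j^2,\qquad|\xi_j|+|\chi(y_j)-v_j|\le C|\delta_j|. \tag{2.7}$$

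If $|y_j|\le2$, then $\delta_j=\chi(y_j)-v_j$, $\omega_j=\delta_j^2/2$, and $\xi_j=-v_j\delta_j$. Otherwise $|\delta_j|\ge|y_j|/2\ge1$, and $\xi_j$ is bounded. This proves (2.7). Since $D^2=\sum b_j\delta_j^2$ and $b_j'=2a_ja_j'$, the Cauchy–Schwarz inequality gives

$$|\partial_zg-\Sigma|\le CD,\qquad\Sigma:=\tfrac18\sum b_j'W_j\ge0. \tag{2.8}$$

*Step 2: the chain property.* We have

$$\partial_{v_j}\Psi=b_j\big[v_j-\chi(y_j)+\tfrac18(\tfrac12-v_{j-1})\big]-\tfrac18b_{j+1}v_{j+1}. \tag{2.9}$$

On $H_t'$, every $j>t$ satisfies $|y_j|\le\frac1{64}$, so

$$\partial_{v_j}\Psi\ge b_j\big[\tfrac78v_j-\tfrac1{64}+\tfrac18(\tfrac12-v_{j-1})\big].$$

This is positive if $v_j\ge\frac14$ or $v_{j-1}\le\frac14$.

If $v_{t+1}\ge\frac14$, we could lower $\Psi$ by decreasing the last coordinate that is at least $\frac14$. Hence $v_{t+1}<\frac14$. If $v_{t+2}>0$, we could then lower $\Psi$ by decreasing the last positive coordinate. Hence $v_{t+2}=\dots=v_T=0$. On $H_t'$ the minimum can therefore be taken over this face of $K$, where $\Psi$ does not involve $w_{t+2},\dots,w_T$.

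*Step 3: the front of the chain.* Take a point of $H'_{T/8}$. Let $j_1$ be the first index with $v_j<1$, and let $j_2$ be the first with $v_j<\frac34$. By Step 2, $j_1\le j_2\le T/8+1$.

Raising $v_{j_1},\dots,v_{j_2}$ by the same small amount keeps $v$ in $K$. For these indices $v_{j-1}\ge\frac34$, so optimality, (2.9), and (2.7) give

$$\frac1{32}\sum_{j=j_1}^{j_2}b_j\le\sum_{j=j_1}^{j_2}b_j\big(v_j-\chi(y_j)\big)\le CD\Big(\sum_{j=j_1}^{j_2}b_j\Big)^{1/2}.$$

Therefore

$$\sum_{j=j_1}^{j_2}b_j\le CD^2,\qquad\text{and in particular } D\ge c/\sqrt T. \tag{2.10}$$

Since $W_j=0$ for $j<j_1$, Lemma 2.1(1) gives

$$\Sigma\le\sum_{j\ge j_1}\gamma(z-j)\le Cb_{j_1}\le CD^2.$$

If $z\le0$, then $b_{j_1}\le C$, and hence $\Sigma\le C\sqrt{b_{j_1}}\le CD$. Together with (2.8), this proves (2.5).

Also $W_j\ge\frac18$ for $j\ge j_2$. If $z\ge T/4$, each index $T/8<j\le T/4$ has $b_j\ge1$, and so $g\ge T/512$.

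*Step 4: the gradient where $g$ is large.* Let $z\le T$ and $s=z-j_2$. By (2.7) and (2.10),

$$g\le CD^2+\sum_{j\ge j_2}b_j.$$

The sum is at most $C$ if $s\le1$, and at most $Cs(1+\beta s^p)$ if $s\ge1$. So if $g\ge R$ with $R$ large, either $D\ge c\sqrt g$, or $s\ge1$ and $g\le Cs(1+\beta s^p)$.

In the second case, (2.8) and $z-T\le0$ give

$$C\|\nabla g\|\ge\Sigma\ge\frac1{64}\sum_{j=j_2}^T\gamma(z-j)\ge c\int_0^s\gamma\ge c(1+\beta s^p).$$

Since $pk=1-k$, we also have

$$\beta^kg^{1-k}\le C(\beta s^p)^k(1+\beta s^p)^{1-k}\le C(1+\beta s^p).$$

This proves (2.6).

*Step 5: final modifications.* Convolve $g$ with a smooth even probability density supported in a ball of radius $c'/\sqrt T\le\tau$. This adds a constant to $\frac12\|w\|^2$, which we absorb into $\psi$. The bounds on $\psi$ and its derivatives persist, and (2) holds because Step 2 was proved on $H_t'$.

For small $c'$, the value of $g$ changes by at most 1. By (2.10), its gradient changes by at most $D/2$ on $H_{T/8}$. Hence (2.5), (2.6), and the second part of (2.4) persist with new constants. The inequality $D^2\le Cg$ holds because $g$ is nonnegative with bounded Hessian.

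Finally, subtract $CT^2\zeta_1(w_T/T)$, where $\zeta_1$ is smooth, supported in $[\frac12,\frac32]$, and $\zeta_1(1)=1$. This changes nothing on $H_{T/8}$ and gives $g(0,Te_T)\le-T^2$. □

We now hide the chain in a larger space. Let $U$ be a $d\times T$ matrix with orthonormal columns $u_1,\dots,u_T$. Let $\zeta$ be a smooth cutoff equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$. On $R\times R^d$ define

$$F(z,w)=\frac{(z-T/2)^2}{T}+\frac{\kappa\|w\|^2}{2T},\qquad G(z,w)=\frac12\|w\|^2+\zeta\Big(\frac{\|w\|}{AT}\Big)\psi(z,U^\top w),$$

where $0<\kappa\le1$ and $A\ge2$. Lemma 2.2(1) gives $\|\nabla^2G\|\le C_1$ for a constant $C_1\ge1$. Call a point *early* if $\|w\|\ge AT$ or $(z,U^\top w)\in H_{T/8}$.

**Lemma 2.3** *There are constants $\kappa,A,\theta>0$ and $R\ge G(0)+1$ such that the following holds for large $T$. If $\lambda\ge0$ and $\|\nabla F+\lambda\nabla G\|\le\theta$ at an early point, then at this point*

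$$G\ge R\qquad\text{and}\qquad\lambda(1+\beta^kG^{1-k})\le C.$$

*Proof* For $\|w\|<AT$ we have $G=g(z,U^\top w)+\frac12\|w^\perp\|^2$, where $w^\perp=w-UU^\top w$. At early points of this region, (2.4)–(2.6) therefore hold for $G$, with $D=\|\nabla_wG\|$ and with $R$ doubled. For (2.6), note that either $g\ge G/2$ or $\|\nabla G\|\ge\|w^\perp\|\ge\sqrt G$.

Enlarge $R$ so that $R\ge G(0)+1$. We then choose $\theta\le\frac18$ small, next $\kappa$ so that $\kappa\|\nabla\psi\|\le\theta T$, and last $A\ge1/\kappa$ large.

If $\|w\|\ge AT$, then

$$\langle\nabla_wG,w\rangle\ge\|w\|^2-CT\|w\|-CT^2\ge0,$$

so the residual is at least $\kappa A\ge1$. Hence $\|w\|<AT$. The $w$-component of the residual is $(\lambda+\kappa/T)\nabla_wG-(\kappa/T)U\nabla_w\psi$. It follows that

$$\lambda D\le2\theta,\qquad|\lambda\partial_zG-(1-2z/T)|\le\theta.$$

For small $\theta$, (2.5) now excludes both $z\ge T$ and $z\le0$. Consequently $\lambda\|\nabla G\|\le2$.

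If $z\ge T/4$, then $G\ge cT\ge R$. If $z<T/4$, then

$$\tfrac14\le\lambda\partial_zG\le2C\theta(1+D).$$

For small $\theta$ this makes $D$ so large that $G\ge cD^2\ge R$.

Finally, $1\le G\le CT^2$ implies $\beta^kG^{1/2-k}\le C$. This is clear for $k\ge\frac12$, and for $k<\frac12$ the left side is at most $C(\beta T^{p-1})^k$. Thus (2.6) gives $\|\nabla G\|\ge c(1+\beta^kG^{1-k})$, and the lemma follows. □

**Theorem 2.1** *Assume (2.2). For every randomized algorithm, even one that receives derivatives of all orders, there is a problem satisfying Assumption 2.1 on which, with probability at least $\frac34$, none of the first $c\min\{T_\epsilon,T_*\}$ evaluated points is weakly $(\eta,\epsilon)$-stationary.*

*In this problem $f_0$ is a strongly convex quadratic, $f_1=\dots=f_m$ is $C^\infty$, and there is a strictly feasible point. The dimension is $O(\min\{T_\epsilon,T_*\}^5)$. If $k>\frac12$ and $\epsilon$ is small enough in terms of the other parameters, then $x^0$ itself is strictly feasible.*

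*Proof* Let $c_2$ be a small constant. The quantity $T^{2k-1}\beta^{-k}$ has order $T^{2k-1}$, $\sqrt{\log T}$, or 1 according as $k>\frac12$, $k=\frac12$, or $k<\frac12$. Let $T$ be the largest multiple of 8 not exceeding $c_3\min\{T_\epsilon,T_*\}$. If $c_3,c_*$ are small and $C_0$ is large, then $T$ is large and

$$T\le c_2T_\epsilon,\qquad T^{2k-1}\le c_2\beta^kB. \tag{2.11}$$

Put $r=2\theta\Delta/(\eta T)$ and

$$f_0(x)=\frac{\eta r}{\theta}F(x/r),\qquad f_i(x)=\epsilon+\frac{Lr^2}{C_1}\big(G(x/r)-R\big).$$

*The problem is admissible.* We have $\|\nabla^2f_i\|\le L$ and $\|\nabla^2f_0\|=\eta^2/(\theta^2\Delta)\le L_0$. Also $f_0(0)-\inf f_0=\Delta/2$ and $f_i(0)\le\epsilon$, so Assumption 2.1 follows from (2.2).

At $x=r(0,Tu_T)$ we have $f_i\le\epsilon-Lr^2T^2/C_1$, which is negative by (2.3). Moreover, $f_i(0)\le\epsilon-Lr^2/C_1$. For $k>\frac12$ and small $\epsilon$, the number $r$ does not depend on $\epsilon$, so this bound is negative as well.

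*Early points are not weakly stationary.* Suppose that $x/r$ is early and that $x$ is weakly stationary with multipliers $\lambda_i$. Lemma 2.3 applies with

$$\lambda=\frac{\theta Lr}{C_1\eta}\sum_i\lambda_i.$$

It gives $G\ge R$, so $\epsilon\le f_i(x)\le\epsilon+Lr^2G$. The left inequality in (2.1) and (2.11) now yield

$$\frac1\lambda\le\frac{C\eta}{QLr}\Big(\epsilon^{1-k}+(Lr^2G)^{1-k}\Big)\le C\Big(\frac T{T_\epsilon}+\frac{T^{2k-1}}BG^{1-k}\Big)\le Cc_2(1+\beta^kG^{1-k}).$$

For small $c_2$ this contradicts Lemma 2.3.

*The first $T/8$ points are early.* We work in the variable $x/r$. Choose $U$ uniformly at random and fix the random seed of the algorithm. Let $G^t$ be $G$ with $U^\top w$ replaced by $(u_1^\top w,\dots,u_t^\top w,0,\dots,0)$. Consider a simulated run in which the $t$th evaluation is answered using $G^t$.

Its $t$th point $(z^t,w^t)$ depends only on $u_1,\dots,u_{t-1}$. Given these vectors, each $u_j$ with $j\ge t$ is uniform on the unit sphere of their orthogonal complement. If $\|w^t\|\le2AT$, Chebyshev's inequality therefore gives

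$$\Pr\big(|u_j^\top w^t|\ge\tau\mid u_1,\dots,u_{t-1}\big)\le\frac{4A^2T^2}{\tau^2(d-T)}.$$

For $d=\lceil CT^5\rceil$, with probability at least $\frac34$ none of these events occurs for $t\le T/8$ and $j\ge t$.

In that case each simulated point has $\|w^t\|>2AT$ or $(z^t,U^\top w^t)\in H_{t-1}$. So it is early, and $G=G^t$ in a neighborhood of it, by the cutoff or by Lemma 2.2(2). By induction the true and simulated runs agree. Averaging over the seed yields a fixed $U$ with the stated property. □

**Corollary 2.1** *Under (2.2), $\mathcal N\ge c\,(T_0+\min\{T_\epsilon,T_*\})$.*

*Proof* By [12, Theorem 2], a randomized algorithm needs $c\Delta L_0\eta^{-2}$ evaluations in the worst case to reach $\|\nabla f_0\|\le\eta$ with probability $\frac12$, when $\nabla f_0$ is $L_0$-Lipschitz and $f_0(0)-\inf f_0\le\Delta$. Taking $f_i\equiv-1$ gives $\mathcal N\ge cT_0$. The other term comes from Theorem 2.1. □

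## 3 A smoothing method

Put $\mu=\epsilon/2$ and define

$$P(t)=\begin{cases}0,&t\le0,\\ \mu^k\big[(3-k)(t/\mu)^2-(2-k)(t/\mu)^3\big],&0\le t\le\mu,\\ t^k,&t\ge\mu.\end{cases}$$

This function is $C^1$, and $0\le P'(t)\le2\max\{t,\mu\}^{k-1}$. The weighted mean inequality $u^k+(2-k)u^3\ge(3-k)u^2$ shows that $0\le P\le p_k$. Hence $\varphi=f_0+q\sum P(f_i)$ satisfies $\varphi(x^0)-\inf\varphi\le\Delta$.

As in [6, 7], we linearize only the inner functions:

$$M_x(s)=f_0(x)+\nabla f_0(x)^\top s+q\sum_iP\big(f_i(x)+\nabla f_i(x)^\top s\big).$$

For $h\ge0$ we have $0\le P(t+h)-P(t)\le\min\{4\epsilon^{k-1}h,2h^k/k\}$. Thus, for $\|s\|\le r$,

$$|\varphi(x+s)-M_x(s)|\le E(r):=\tfrac12L_0r^2+Q\min\{2\epsilon^{k-1}Lr^2,\ \tfrac2kL^kr^{2k}\}. \tag{3.1}$$

For $k>\frac12$, the error $r^{2k}$ is that of a function whose gradient is Hölder continuous with exponent $2k-1$. The rate $\eta^{-2k/(2k-1)}$ is known for such functions [14], although $\varphi_{q,k}$ need not even be Lipschitz.

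Let $\bar T=T_0+\min\{T_\epsilon,T_*\}$ if $k>\frac12$, and $\bar T=T_0+T_\epsilon$ otherwise. Set

$$r_j=2^{-j}\frac{c_1\Delta}{\eta\bar T},\qquad\bar r=\min\Big\{\sqrt{\epsilon/L},\ \frac{\eta}{4(L_0+4QL\epsilon^{k-1})}\Big\}.$$

Then $L_0r_0\le c_1\eta$. Moreover, either $QL\epsilon^{k-1}r_0\le c_1\eta$, or $k>\frac12$ and $QL^kr_0^{2k-1}\le c_1^{2k-1}\eta$. Summing geometric series, we can fix $c_1\in(0,1]$ so that

$$\sum_{j\ge0}E(r_j)/r_j\le\eta/8.$$

Define $\eta_0=\eta/4$ and $\eta_{j+1}=\eta_j+2E(r_j)/r_j$. Then $\eta_j\le\eta/2$ for all $j$.

**Algorithm 3.1**

Step 1. Set $x=x^0$ and $j=0$.

Step 2. Let $s$ minimize $M_x$ on $\|s\|\le r_j$. If $M_x(s)<\varphi(x)-\eta_jr_j-E(r_j)$, replace $x$ by $x+s$ and repeat Step 2.

Step 3. If $r_j>\bar r$, increase $j$ by one and return to Step 2.

Step 4. Let $s$ minimize $M_x(s)+\frac34\eta\|s\|$ on $\|s\|\le r_j$. Output $x+s$.

*Remark* A new evaluation is needed only when $x$ changes. The subproblems have effective dimension at most $m+1$, but they are nonconvex and must be solved globally. We count evaluations only.

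**Theorem 3.1** *Under Assumption 2.1 and (2.2), Algorithm 3.1 outputs an $(\eta,\epsilon)$-stationary point after at most $C(\bar T+\log T_\epsilon)$ evaluations. Consequently $\mathcal N\asymp T_0+T_\epsilon$ for $k<\frac12$, and for $k>\frac12$*

$$c\,\big(T_0+\min\{T_\epsilon,T_*\}\big)\le\mathcal N\le C\big(T_0+\min\{T_\epsilon,T_*\}+\log T_\epsilon\big).$$

*Proof* By (3.1), a move at stage $j$ lowers $\varphi$ by more than $\eta_jr_j$. So stage 0 has at most $4\Delta/(\eta r_0)\le C\bar T$ moves.

When stage $j$ ends at $x$, the failed test and (3.1) give

$$\min\{M_x(s),\varphi(x+s)\}\ge\varphi(x)-\eta_{j+1}r_j\qquad\text{for all }\|s\|\le r_j. \tag{3.2}$$

Two moves at stage $j+1$ would stay within distance $r_j$ of $x$ and lower $\varphi$ by more than $\eta_{j+1}r_j$. This contradicts (3.2), so every later stage has at most one move. By (2.3),

$$r_0/\bar r\le\Delta/(\eta\bar r)\le C\big(T_0+T_\epsilon^{1/(1-k)}\big).$$

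This bounds the number of stages and proves the count.

In Step 4, comparison with $s=0$ and (3.2) give $\frac34\eta\|s\|\le\frac12\eta r_j$. The minimizer is therefore interior, and $\|\nabla M_x(s)\|\le\frac34\eta$. Put $y=x+s$, $t_i=f_i(x)+\nabla f_i(x)^\top s$, and $\lambda_i=qP'(t_i)$. Then

$$\Big\|\nabla f_0(y)+\sum\lambda_i\nabla f_i(y)\Big\|\le\tfrac34\eta+(L_0+4QL\epsilon^{k-1})\bar r\le\eta.$$

Also $|t_i-f_i(y)|\le\epsilon/2$. If $f_i(y)\le-\epsilon$, then $\lambda_i=0$. If $f_i(y)\ge\epsilon$, then $t_i\ge\mu$ and $\frac12\le t_i/f_i(y)\le\frac32$, which gives (2.1). The lower bounds are those of Corollary 2.1. □

For $k=\frac12$ we have $B=Q\sqrt L/\eta$, and the bounds obtained so far match when $\log T_\epsilon\le c_*B^2$. We next show that a restriction of this order is necessary. The reason is that a Lipschitz path in Euclidean space is nearly straight at most scales, a principle familiar from the work of Jones [15]. Where the descent path is straight, it can be extrapolated.

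Call a point *terminal* if the test in Step 2 fails there for $j=0$. A *$(\rho,\sigma,\nu)$-routine* takes a point $x$ and uses at most $\nu$ evaluations. It returns either a terminal point or a point $y$ with

$$\|y-x\|\le\rho,\qquad\varphi(y)\le\varphi(x)-\sigma\rho.$$

**Lemma 3.1** *Let $k=\frac12$, $\sigma\ge\eta/8$, $\nu\ge48$, and $0<\vartheta\le\frac12$. Put $\alpha=\vartheta/(160B)$, $\ell=\lceil8/\alpha^2\rceil$, and $S=2^\ell$. If $S\rho\le\eta/L_0$, then a $(\rho,\sigma,\nu)$-routine yields an $(S\rho,(1-\vartheta)\sigma,\frac{15}{16}S\nu)$-routine.*

*Proof* For $r\le\eta/L_0$ we have $E(r)\le5B\eta r$, and hence

$$2E(\alpha r)\le\vartheta\sigma r/2. \tag{3.3}$$

We build points $x_0=x,x_1,\dots,x_S$ with consecutive distances at most $\rho$, and stop if a terminal point appears. Obtain $x_1$ from the given routine.

On reaching $x_i$ with $0<i<S$, let $h$ be the largest power of two dividing $i$, and put $\hat x=2x_i-x_{i-h}$. Let $y$ minimize $M_{\hat x}(y-\hat x)$ over

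$$Y=\{y:\|y-\hat x\|\le\alpha h\rho,\ \|y-x_i\|\le h\rho\},$$

a set that contains $\hat x$. If $\varphi(y)\le\varphi(x_i)-(1-\vartheta)\sigma h\rho$, jump to $x_{i+h}=y$, interpolate the intermediate points linearly, and call $[i,i+h]$ *skipped*. Otherwise obtain $x_{i+1}$ from the given routine.

Each test uses three evaluations, and $\varphi(x_S)\le\varphi(x)-(1-\vartheta)\sigma S\rho$. It remains to show that a total length of at least $S/8$ is skipped, since then the cost is at most $\frac78S\nu+3S\le\frac{15}{16}S\nu$.

Call a dyadic interval $[i-h,i+h]\subset[0,S]$ *straight* if

$$\|x_{i+h}-2x_i+x_{i-h}\|\le\alpha h\rho.$$

We claim that at least a quarter of every straight interval is skipped. This is clear if it lies inside a skipped interval. Otherwise, since skipped intervals are dyadic, both $i$ and $i+h$ were reached. If the test at $i$ succeeded, the right half is skipped. If it failed, then $x_{i+h}\in Y$, so (3.1) and (3.3) give

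$$\varphi(x_{i+h})\ge\varphi(y)-\vartheta\sigma h\rho/2>\varphi(x_i)-(1-\vartheta/2)\sigma h\rho.$$

On the other hand, if a fraction $u$ of $[i,i+h]$ is skipped, the decrease over it is at least $(1-u\vartheta)\sigma h\rho$. Hence $u>\frac12$, which proves the claim.

Let $V_h$ be the mean of $\|x_{j+h}-x_j\|^2/h^2$ over the dyadic intervals $[j,j+h]$. Then $0\le V_h\le\rho^2$. By the parallelogram law, $V_h-V_{2h}$ is the mean of $\|x_{i+h}-2x_i+x_{i-h}\|^2/(2h)^2$ over the dyadic intervals of length $2h$.

If more than half of the intervals were not straight at each of the $\ell$ levels, summation would give $\rho^2>\ell\alpha^2\rho^2/8\ge\rho^2$, which is impossible. So at some level at least half are straight, and a length of at least $S/8$ is skipped. □

**Theorem 3.2** *Let $k=\frac12$, and assume (2.2) and $T_\epsilon\ge T_0$. Then*

$$c\min\{T_\epsilon,e^{c_*B^2}\}\le\mathcal N\le CT_\epsilon\exp\Big(-c\Big(\frac{\log(T_\epsilon/T_0)}{B^2}\Big)^{1/3}\Big).$$

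*Proof* The lower bound follows from Theorem 2.1. For the upper bound, put

$$J=\big\lfloor c'(\log(T_\epsilon/T_0)/B^2)^{1/3}\big\rfloor.$$

If $J=0$, Theorem 3.1 suffices. Otherwise, note that one pass of Step 2 with $j=0$ is an $(r_0,\eta/4,48)$-routine, and apply Lemma 3.1 $J$ times with $\vartheta=1/(2J)$.

The slope $\sigma$ stays at least $\eta/8$. Since $J\ell\le CJ^3B^2$, for small $c'$ the final radius satisfies

$$\rho=2^{J\ell}r_0\le r_0T_\epsilon/T_0\le\eta/L_0,$$

so every application is valid.

The final routine costs at most $48(15/16)^J\rho/r_0$ evaluations. Repeating it gives a terminal point within $1+8\Delta/(\eta\rho)\le9\Delta/(\eta\rho)$ calls, at total cost at most $C(15/16)^JT_\epsilon$. From that point Algorithm 3.1 finishes with $O(\log T_\epsilon)$ more evaluations, which the stated bound absorbs. □

## 4 Examples

*Example 4.1* Consider the smoothing (1.2). Its derivative is nonnegative, and for $t\ge\epsilon$ it equals $k(t+\epsilon)^{k-1}\ge\frac k2t^{k-1}$. So every point where the smoothed penalty function has gradient norm at most $\eta$ is weakly $(\eta,\epsilon)$-stationary. Theorem 2.1 therefore applies to the method of [5] with any inner solver, including Newton's method, and with warm starts from earlier subproblems.

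That method takes $q_j=\rho^jq_0$ and $\epsilon_j=\sigma^j\epsilon_0$ with $\rho>1>\sigma>0$. Its convergence theorem requires $\sigma^{2k-1}\rho<1$, which forces $k>\frac12$. Fix a small $\eta$. Then (2.2) holds for large $j$, the number $T_*$ grows like $\rho^{j/(2k-1)}$, and $T_{\epsilon_j}$ grows like $(\rho\sigma^{k-1})^j\ge\rho^{jk/(2k-1)}$. Hence the worst-case cost of completing outer iteration $j$, including the earlier iterations, grows at least like $q_j^{k/(2k-1)}$. The hard problem depends on $j$.

Table 1 gives the exponents from Theorem 3.1 for the four orders used in the experiments of [5].

**Table 1** Optimal cost for small $\epsilon$, apart from the additive logarithm

| $k$ | Cost in $\eta$ | Cost in $q$ | Valid for $\epsilon$ below the order |
|---|---|---|---|
| $8/9$ | $\eta^{-16/7}$ | $q^{9/7}$ | $\eta^{18/7}$ |
| $3/4$ | $\eta^{-3}$ | $q^{2}$ | $\eta^{4}$ |
| $2/3$ | $\eta^{-4}$ | $q^{3}$ | $\eta^{6}$ |
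| $3/5$ | $\eta^{-6}$ | $q^{5}$ | $\eta^{10}$ |

The last column is for fixed $q$. In general the crossover is at $\epsilon$ of order $(\eta/q)^{2/(2k-1)}$.

*Example 4.2* Let $\tilde P$ be any nondecreasing $C^1$ function that is concave on $[\epsilon,\infty)$ and satisfies $|\tilde P-p_k|\le k\epsilon^k/11$ there. For $t\ge\epsilon$,

$$\tilde P'(t)\ge\frac{\tilde P(2t)-\tilde P(t)}t\ge\Big(k\ln2-\frac{2k}{11}\Big)t^{k-1}\ge\frac k2t^{k-1}.$$

So Theorem 2.1 applies to every such smoothing, whatever its shape below $\epsilon$.

## 5 Concluding remarks

Under Assumption 2.1 and (2.2), we have determined the dimension-free evaluation complexity of the lower order penalty problem up to constants for $k<\frac12$, and up to constants and an additive logarithm for $k>\frac12$. For $k=\frac12$ we have located the order of $\log(1/\epsilon)$ at which the cost $\epsilon^{-1/2}\eta^{-2}$ stops being optimal. Beyond that point the bounds of Theorem 3.2 do not match, and the exact rate is open. We also do not know whether the additive logarithm is needed for $k>\frac12$.

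The upper bounds concern stationary points of the penalty function, which need not be feasible for (P). They do not bound the arithmetic cost of the subproblems.
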